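\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}}

\title{The Exact Breakdown Point of Network Classifiers\\ Based on Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much corrupted data a network of independently trained classifiers can withstand. The known consistency guarantees for Social Machine Learning (SML) require bounded logits, clean data, and a target logistic risk $R^o<\log 2$. We remove the first two requirements. Let $\tau=1-R^o/\log 2$, let an adversary replace a fraction $\varepsilon$ of the training examples, and let the streaming data be shifted by $\zeta$ in total variation, both on average over the network. For any classes of vanishing Rademacher complexity, we give a local training rule whose probability of consistent learning tends to one exponentially fast whenever $4\varepsilon+2\zeta<\tau$. If $4\varepsilon+2\zeta>\tau$, no strategy that freezes its classifiers after training can guarantee consistency, even with centralized training. If the agents may refit during prediction, the exact threshold becomes $2\varepsilon+2\zeta=\tau$. An example shows that the usual SML rule can be defeated by a single corrupted sample.
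\end{abstract}

\section{Introduction and Related Work}

In social learning, agents connected by a graph identify a common state of nature by pooling the evidence in their private data streams~\cite{jadbabaie,lalitha,asl,book}. The classical strategies need the likelihoods of the data. Bordignon, Vlaski, Matta and Sayed~\cite{source} replaced the likelihoods by independently trained classifiers and called the scheme Social Machine Learning (SML). Their main theorem shows that SML learns consistently with high probability if the logits are bounded by a constant $B$, the target logistic risk $R^o$ is below $\log2$, and the Rademacher complexities are small.

That theorem has since been refined to depend on the average complexity of the network~\cite{journal}, and extended to general losses and prescribed margins~\cite{hu} and to approximate training~\cite[Prop.~2]{hu26}. These bounds have exponents proportional to $1/B^2$, and they assume that all data come from the nominal distributions. Robustness was one of the motivations for SML, and the experiment in~\cite{source} tampers with the training set of one agent. The theorems, however, do not say how much tampering is tolerable.

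Corrupted data have been studied in neighboring problems. Huber's robust test~\cite{huber} assumes known nominal distributions. Barni and Tondi~\cite{barni} find the corruption level at which a single decision maker can no longer identify a finite-alphabet source from a training sequence. In supervised learning, our corruption model is called nasty noise~\cite{bek}. The closest work is by Blanc~\cite{blanc}, who shows that when the clean labels are given by a Boolean concept in a VC class, the optimal error of a randomized classifier is $3\varepsilon/2$. SML needs a different guarantee. The best classifier may be barely better than guessing, and each of the two hypotheses must be controlled separately. Even for noiseless labels, an average error of $3\varepsilon/2$ certifies consistency only for $\varepsilon<1/6$, whereas our rule tolerates every $\varepsilon<1/4$.

We keep the SML architecture and change only how each agent trains and debiases its classifier. We show that $i)$ consistent learning holds with high probability, for unbounded logits, throughout the region $4\varepsilon+2\zeta<1-R^o/\log2$; $ii)$ this region is optimal for frozen classifiers; and $iii)$ freezing costs exactly a factor of two in $\varepsilon$. On clean data, our bound allows a larger complexity than that of~\cite{source} and has a larger exponent for every $B\geq1$. From~\cite{blanc} we take the plan of answering a mixture of models by a nonlinear function of that mixture and then invoking the minimax theorem. The truncated losses, the response built from two mixtures, and the debiasing step are specific to the present work.

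\emph{Notation:} Bold symbols are random. We write $[h]$ for the point mass at $h$, $\kappa\triangleq\log 2$, and $\Phi(x)\triangleq\log(1+e^{-x})$. Suprema and training rules are assumed to be measurable.

\section{The Decision-Making Problem}

There are $K$ agents and an unknown state $\gamma\in\Gamma\triangleq\{-1,+1\}$. Agent $k$ has a feature space $\mathcal{H}_k$ and two unknown \emph{nominal} distributions $L_k(\cdot|\gamma)$ on it. At times $i=1,2,\dots$ it observes a feature $\bm h_{k,i}$. The observations are i.i.d.\ over time and independent of the training data, and they may be dependent across agents. We allow their distribution $L'_k(\cdot|\gamma)$ to differ from the nominal one, and measure the \emph{shift} by
\begin{equation}
\zeta_k\triangleq\max_{\gamma\in\Gamma}\ \sup_{S\subseteq\mathcal H_k}\big|L'_k(S|\gamma)-L_k(S|\gamma)\big|.
\end{equation}
Every agent should eventually decide in favor of the true state.

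\section{Robust Local Classifiers}

The \emph{clean} training set of agent $k$ consists of $N_k$ i.i.d.\ pairs $(\widetilde{\bm h}_{k,n},\widetilde{\bm\gamma}_{k,n})$, with uniform labels and with features drawn from the nominal distributions. We write $\E_k$ for the expectation over one such pair $(\bm h,\bm\gamma)$. An adversary, who knows the algorithm and sees all clean training sets, replaces a fraction $\varepsilon_k$ of these pairs by arbitrary elements of $\mathcal H_k\times\Gamma$. The agent receives only the resulting pairs $(\bm h'_{k,n},\bm\gamma'_{k,n})$.

Agent $k$ has a nonempty class $\F_k$ of logits $f:\mathcal H_k\to\mathbb R$, on which we impose no boundedness or moment condition. The logistic risk and the target risk are those of the clean data:
\begin{equation}
R_k(f)\triangleq\E_k\Phi(\bm\gamma f(\bm h)),\qquad R_k^o\triangleq\inf_{f\in\F_k}R_k(f).
\end{equation}

We first replace the logistic loss by a bounded loss of quadratic form:
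\begin{equation}\label{eq:s}
t(x)\triangleq\operatorname{sign}(x)\Big(1-\sqrt{\Phi(|x|)/\kappa}\Big),\qquad s(x)\triangleq\tfrac12\big(1-t(x)\big)^2 .
\end{equation}
The function $t$ is odd and increasing with values in $[-1,1]$, so $s$ is decreasing with values in $[0,2]$. Part (b) of the next lemma is a dual form of Tops\o e's inequality between the Jensen--Shannon divergence and triangular discrimination~\cite{topsoe}.

\begin{lemma}[\textbf{Bounded Loss}]\label{lem:s}
(a) The function $s$ is $2/5$-Lipschitz. (b) For all $x$, $2s(x)\leq\Phi(x)/\kappa$. (c) For all $x$ and all $u\in(-1,1]$,
\[
1-u\leq s(x)+\frac{1-u}{1+u}\,s(-x).
\]
\end{lemma}

\begin{proof}
For $x>0$ let $\omega=\sqrt{\Phi(x)/\kappa}\in(0,1)$. Then $t(x)=1-\omega$ and $t'(x)=(1-2^{-\omega^2})/(2\kappa\omega)$.

(a) The inequality $1-e^{-v}\leq 2v/(2+v)$ for $v\geq0$ gives $|s'(\pm x)|\leq(2-\omega)t'(x)\leq(2-\omega)\omega/(2+\kappa\omega^2)$. This is at most $2/5$, because $(5+2\kappa)\omega^2-10\omega+4$ has discriminant $20-32\kappa<0$.

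(b) Equality holds for nonnegative arguments. The function $\log(1-\omega/2)+\kappa\omega^2$ is convex on $[0,1]$ and vanishes at both ends, so $1-2^{-\omega^2}\leq\omega/2$. Hence $t'\leq1/(4\kappa)$ and $1-\omega\leq x/(4\kappa)$. It follows that
\[
2s(-x)=(2-\omega)^2=\omega^2+4(1-\omega)\leq(\Phi(x)+x)/\kappa=\Phi(-x)/\kappa .
\]

(c) We have $(1+u)s(x)+(1-u)s(-x)=1-u^2+(t(x)-u)^2\geq1-u^2$.
\end{proof}

Fix a design parameter $\theta\in(0,1]$. For a finitely supported distribution $q$ on pairs $(f_1,f_2)\in\F_k\times\F_k$, define
\begin{equation}\label{eq:g}
\alpha_q(h)\triangleq\E_q\, s(-f_1(h)),\qquad \beta_q(h)\triangleq\E_q\, s(f_2(h)),\qquad
g_q\triangleq\frac{\alpha_q-\beta_q}{\max\{\alpha_q+\beta_q,\theta\}} .
\end{equation}
Let $\G_k$ be the convex hull of the functions $g_q$. Its members, which we call scores, take values in $[-1,1]$. For each hypothesis $y\in\Gamma$, we compare a score $g$ with a logit $f$ through the loss
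\begin{equation}\label{eq:Z}
Z_y(g,f;h,\gamma)\triangleq
\begin{cases}
\max\{-y\,g(h)-s(\gamma f(h)),\ -1-\theta/2\},&\gamma=y,\\
1-s(\gamma f(h)),&\gamma=-y.
\end{cases}
\end{equation}
Two properties motivate this definition. First, $Z_y\in[-1-\theta/2,1]$, which limits the influence of a corrupted example. Second, dropping the truncation and using the uniformity of the labels and Lemma~\ref{lem:s}(b), we get
\begin{equation}\label{eq:drift}
y\,\E_{L_k(\cdot|y)}\,g\ \geq\ 1-2\E_k s(\bm\gamma f(\bm h))-2\E_kZ_y(g,f;\bm h,\bm\gamma)
\ \geq\ 1-\frac{R_k(f)}{\kappa}-2\E_kZ_y(g,f;\bm h,\bm\gamma).
\end{equation}
Since the agent does not know which logit is good on the clean data, it guards against all of them:
\begin{equation}\label{eq:U}
\bm U_{k,y}(g)\triangleq\sup_{f\in\F_k}\frac1{N_k}\sum_{n=1}^{N_k}Z_y(g,f;\bm h'_{k,n},\bm\gamma'_{k,n}).
\end{equation}
Given a tolerance $\xi>0$, the agent selects any $\bm g_k\in\G_k$ such that
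\begin{equation}\label{eq:train}
\bm U_{k,+1}(\bm g_k)+\bm U_{k,-1}(\bm g_k)\leq\xi,
\end{equation}
and forms the debiased classifier
\begin{equation}\label{eq:debias}
\bm c_k(h)\triangleq\bm g_k(h)+\bm U_{k,+1}(\bm g_k)-\bm U_{k,-1}(\bm g_k).
\end{equation}
This rule uses no communication and no knowledge of the graph, the risks or the corruption levels. Like the empirical risk minimization in~\cite{source}, it presupposes the ability to optimize over $\F_k$, and we make no claim about running time. The key fact is that the truncation in~\eqref{eq:Z} never makes~\eqref{eq:train} infeasible.

\begin{lemma}[\textbf{Feasibility of Training}]\label{lem:feas}
For every training set and every $\xi>0$, some $g\in\G_k$ satisfies~\eqref{eq:train}.
\end{lemma}

\begin{proof}
We first show that, for every $q$, every $h$, and both labels $\gamma$,
\begin{equation}\label{eq:point}
\E_q\big[Z_{+1}(g_q,f_1;h,\gamma)+Z_{-1}(g_q,f_2;h,\gamma)\big]\leq0 .
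\end{equation}
Write $\alpha,\beta,g$ for the values at $h$ of the functions in~\eqref{eq:g}, and put $\sigma=\alpha+\beta$ and $\nu=\theta/2$. For $\gamma=+1$ and $\gamma=-1$, respectively, \eqref{eq:point} reads
\begin{equation}\label{eq:two}
\E_q\max\{1-g-s(f_1(h)),-\nu\}\leq\beta,\qquad
\E_q\max\{1+g-s(-f_2(h)),-\nu\}\leq\alpha .
\end{equation}
The substitution $(f_1,f_2)\to(-f_2,-f_1)$ exchanges $\alpha$ with $\beta$ and $g$ with $-g$. It therefore suffices to prove the first inequality for arbitrary real values of the logits. If $g=-1$, then $\alpha=0$, so $s(f_1(h))=2$ on the support of $q$ and the claim holds. Assume $g>-1$.

For any $u\in(-1,1]$ with $u\geq g-\nu$, Lemma~\ref{lem:s}(c) and $s\geq0$ give
\[
\max\{1-g-s(x),-\nu\}\leq u-g+\frac{1-u}{1+u}\,s(-x).
\]
After averaging over $q$ and subtracting $\beta$, it remains to find such a $u$ with
\[
\Omega(u)\triangleq u-g+\frac{\alpha-\beta-u\sigma}{1+u}\leq0 .
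\]
If $\sigma\geq\theta$ or $g\leq0$, take $u=g$, for which $\alpha-\beta-g\sigma=g(\max\{\sigma,\theta\}-\sigma)\leq0$. Otherwise $g>0$ and $\sigma\geq\alpha-\beta=\theta g$. If $g\leq\nu$, take $u=0$, for which $\Omega(0)=(\theta-1)g\leq0$. If $g>\nu$, take $u=g-\nu\in(0,1)$. Then
\[
\alpha-\beta-u\sigma\leq\theta g(1-u)=2\nu u(1-u)+\theta\nu(1-u)\leq\nu(1+u),
\]
so again $\Omega(u)\leq0$. This proves~\eqref{eq:point}.

Now let $\mathcal V\subseteq[-1,1]^{N_k}$ be the closure of the set of vectors $(g(h'_{k,n}))_n$ with $g\in\G_k$. It is compact and convex. Let $J(v;f_1,f_2)$ be the average of $Z_{+1}(g,f_1;\cdot)+Z_{-1}(g,f_2;\cdot)$ over the training set, viewed as a function of the vector $v$ of values of $g$. This function is convex and $1$-Lipschitz in the maximum norm. For a finite set $S$ of pairs, the minimax theorem and~\eqref{eq:point} yield
\[
\min_{v\in\mathcal V}\max_{(f_1,f_2)\in S}J(v;f_1,f_2)=\max_{q\text{ on }S}\ \min_{v\in\mathcal V}\E_qJ(v;f_1,f_2)\leq0 .
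\]
Thus the closed sets $\{v\in\mathcal V:J(v;f_1,f_2)\leq0\}$ have the finite intersection property, and so they have a common point. Any $g\in\G_k$ whose vector lies within $\xi$ of that point satisfies~\eqref{eq:train}.
\end{proof}

\section{Robust Social Machine Learning}

The prediction phase is that of~\cite{source}. Let $A=[a_{jk}]$ be a primitive left-stochastic combination matrix with Perron vector $\pi$, so that $[A^n]_{jk}\to\pi_j>0$. With a step-size $\delta\in(0,1)$, the agents run
\begin{equation}\label{eq:diff}
\bm\lambda_{k,i}=\sum_{j=1}^Ka_{jk}\big[(1-\delta)\bm\lambda_{j,i-1}+\delta\,\bm c_{j,i}\big],
\end{equation}
and decide by the sign of $\bm\lambda_{k,i}$. We call a strategy \emph{frozen} if $\bm c_{k,i}=\bm c_k(\bm h_{k,i})$ for functions $\bm c_k$ that are fixed at the end of training. Both the original SML rule and~\eqref{eq:debias} are frozen. The margin of a frozen strategy is
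\begin{equation}\label{eq:margin}
\bm\mu\triangleq\min_{y\in\Gamma}\ y\sum_{k=1}^K\pi_k\,\E_{L'_k(\cdot|y)}\,\bm c_k .
\end{equation}
As in~\cite{source,journal}, \emph{consistent learning} refers to the event $\bm\mu>0$. On this event, the steady-state error probability of every agent vanishes as $\delta\to0$~\cite{asl,journal}.

We define the \emph{advantage} $\tau$ of the network, and constrain the corruption and the shift only on average:
\begin{equation}\label{eq:budget}
R^o\triangleq\sum_{k=1}^K\pi_kR_k^o,\qquad \tau\triangleq1-\frac{R^o}{\log2},\qquad
\sum_{k=1}^K\pi_k\varepsilon_k\leq\varepsilon,\qquad\sum_{k=1}^K\pi_k\zeta_k\leq\zeta .
\end{equation}
The adversary may divide the budget $\varepsilon$ after seeing the data, and may forge some training sets entirely. The assumption $R^o<\log2$ of~\cite{source} is $\tau>0$.

\subsection{SML Consistency}

For a class $\mathcal C$ of functions on $\mathcal H_k$ and independent uniform signs $\bm r_n$, let
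\begin{equation}\label{eq:rho}
\Rad_k(\mathcal C)\triangleq\E\,\E_r\sup_{\phi\in\mathcal C}\frac1{N_k}\sum_{n=1}^{N_k}\bm r_n\phi(\widetilde{\bm h}_{k,n}),\qquad
\rho_k\triangleq\Rad_k(s\circ\F_k)+\Rad_k(s\circ(-\F_k)),
\end{equation}
and $\rho\triangleq\sum_k\pi_k\rho_k$. These complexities involve only clean data and bounded functions. The effective sample size is
\begin{equation}
N_{\rm e}\triangleq
\begin{cases}
\big(\sum_k\pi_k^2/N_k\big)^{-1},&\text{if the clean training sets are independent},\\[2pt]
\big(\sum_k\pi_k/\sqrt{N_k}\big)^{-2},&\text{otherwise}.
\end{cases}
\end{equation}
In both cases $N_{\rm e}\geq\min_kN_k$. For independent sets of size $N$ and uniform $\pi$, we have $N_{\rm e}=KN$.

\begin{theorem}[\textbf{Robust SML Consistency}]\label{th:main}
Let the agents use~\eqref{eq:train}--\eqref{eq:debias} with $\theta\in(0,1]$ and $\xi>0$, and assume that
\begin{equation}\label{eq:D}
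D\triangleq\tau-(4+\theta)\varepsilon-2\zeta-\frac{8\rho}{\theta}-\xi>0 .
\end{equation}
Then, for every corruption and shift obeying~\eqref{eq:budget} and every $d\in[0,D)$,
\begin{equation}\label{eq:main}
\P(\bm\mu>d)\ \geq\ 1-2\exp\left\{-\frac{2N_{\rm e}\,(D-d)^2}{(4+\theta)^2}\right\}.
\end{equation}
\end{theorem}

The proof uses a two-dimensional contraction inequality, obtained by Maurer's argument~\cite{maurer}. Its special case $b_n=0$ is the usual scalar contraction inequality.

\begin{lemma}[\textbf{Contraction}]\label{lem:con}
Let $T$ be a bounded set of sequences $(a_n,b_n)_{n\leq N}$, and suppose that $|\psi_n(a,b)-\psi_n(a',b')|\leq\Lambda\max\{|a-a'|,|b-b'|\}$. Then
\[
\E\sup_T\sum_n\bm r_n\psi_n(a_n,b_n)\leq\Lambda\,\E\sup_T\sum_n\bm r_na_n+\Lambda\,\E\sup_T\sum_n\bm r_nb_n .
\]
\end{lemma}

\begin{proof}
For independent uniform signs, $\E|\bm ra+\bar{\bm r}b|=\max\{|a|,|b|\}$. Let $H$ be a bounded function on $T$, and let primes refer to a second element of $T$. Then
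\begin{align*}
\E\sup_T\,[H+\bm r\psi_n]&=\tfrac12\sup_{T\times T}[H+H'+\psi_n(a_n,b_n)-\psi_n(a_n',b_n')]\\
&\leq\tfrac12\E\sup_{T\times T}\big[H+H'+\Lambda|\bm r(a_n-a_n')+\bar{\bm r}(b_n-b_n')|\big]
=\E\sup_T\,[H+\Lambda(\bm ra_n+\bar{\bm r}b_n)].
\end{align*}
In the last step, the absolute value can be dropped because the two elements can be exchanged. Apply this for $n=1,\dots,N$ in turn, conditionally on the other signs, and then split the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\eta\in(0,D-d)$ and deterministic logits $f_k\in\F_k$ with $R_k(f_k)\leq R_k^o+\kappa\eta$. Define the following functions of the \emph{clean} data:
\[
\bm X_{k,y}\triangleq2\sup_{g\in\G_k}\Big[\E_kZ_y(g,f_k;\bm h,\bm\gamma)-\frac1{N_k}\sum_{n=1}^{N_k}Z_y(g,f_k;\widetilde{\bm h}_{k,n},\widetilde{\bm\gamma}_{k,n})\Big].
\]

\emph{Step 1: the margin.} The range of $Z_y$ has length at most $2+\theta/2$. Its clean and corrupted empirical means therefore differ by at most $(2+\theta/2)\varepsilon_k$, whatever the score. By~\eqref{eq:U},
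\[
2\E_kZ_y(\bm g_k,f_k;\bm h,\bm\gamma)\leq2\bm U_{k,y}(\bm g_k)+(4+\theta)\varepsilon_k+\bm X_{k,y}.
\]
We insert this in~\eqref{eq:drift}. Since $y\bm c_k=y\bm g_k+\bm U_{k,y}(\bm g_k)-\bm U_{k,-y}(\bm g_k)$, we obtain
\[
y\,\E_{L_k(\cdot|y)}\bm c_k\geq1-\frac{R_k^o}\kappa-\eta-\bm U_{k,y}(\bm g_k)-\bm U_{k,-y}(\bm g_k)-(4+\theta)\varepsilon_k-\bm X_{k,y}.
\]
The values of $\bm c_k$ lie in an interval of length $2$, so replacing $L_k$ by $L_k'$ costs at most $2\zeta_k$. Using~\eqref{eq:train} and~\eqref{eq:budget},
\begin{equation}\label{eq:det}
\bm\mu\geq\tau-\eta-\xi-(4+\theta)\varepsilon-2\zeta-\max_{y\in\Gamma}\sum_k\pi_k\bm X_{k,y}.
\end{equation}

\emph{Step 2: the mean of $\bm X_{k,y}$.} For fixed $f_k$ and $(h,\gamma)$, the loss $Z_y$ is a $1$-Lipschitz function of $g(h)$. Symmetrization and scalar contraction give $\E\bm X_{k,y}\leq4\Rad_k(\G_k)$. Taking a convex hull does not change $\Rad_k$, so it suffices to consider the functions $g_q$.

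On the nonnegative quadrant, the map $(\alpha,\beta)\mapsto(\alpha-\beta)/\max\{\alpha+\beta,\theta\}$ is continuous and piecewise smooth, and its gradient has $\ell_1$-norm $2/\max\{\alpha+\beta,\theta\}$. Hence Lemma~\ref{lem:con} applies with $\Lambda=2/\theta$. The functions $\alpha_q$ and $\beta_q$ lie in the convex hulls of $s\circ(-\F_k)$ and $s\circ\F_k$. Consequently,
\begin{equation}\label{eq:mean}
\Rad_k(\G_k)\leq2\rho_k/\theta,\qquad\E\bm X_{k,y}\leq8\rho_k/\theta .
\end{equation}

\emph{Step 3: concentration.} Changing one clean example changes $\bm X_{k,y}$ by at most $(4+\theta)/N_k$. Fix $y$ and let $\bm Y_k=\bm X_{k,y}-\E\bm X_{k,y}$. McDiarmid's inequality in its exponential-moment form~\cite{mcd} gives $\E e^{u\bm Y_k}\leq\exp\{u^2(4+\theta)^2/(8N_k)\}$ for all real $u$. It follows that
\[
\E\exp\Big\{u\sum_k\pi_k\bm Y_k\Big\}\leq\exp\Big\{\frac{u^2(4+\theta)^2}{8N_{\rm e}}\Big\}.
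\]
For independent training sets the expectation factorizes. Otherwise we use H\"older's inequality with reciprocal exponents proportional to $\pi_k/\sqrt{N_k}$.

By~\eqref{eq:det} and~\eqref{eq:mean}, the event $\bm\mu\leq d$ implies $\sum_k\pi_k\bm Y_k\geq D-d-\eta$ for one of the two values of $y$. Chernoff's bound, a union bound over $y$, and the limit $\eta\downarrow0$ give~\eqref{eq:main}.
\end{proof}

Suppose that the training sets grow and $\rho\to0$. Choose $\theta\to0$ and $\xi\to0$ with $\rho/\theta\to0$. Then $D\to\tau-4\varepsilon-2\zeta$, so the probability of consistent learning tends to one, exponentially in $N_{\rm e}$, whenever
\begin{equation}\label{eq:region}
4\varepsilon+2\zeta<1-\frac{R^o}{\log2}.
\end{equation}

The bound is also an improvement when $\varepsilon=\zeta=0$. Let $N_k=N$ and $r=\max_k\Rad_k(\F_k)$. The two deviations in~\cite[Thm.~1]{source} can both be positive only if $\Phi(2r)-4r>R^o$. Since $\Phi(2r)\leq\kappa-r+r^2/2$ and $r<\kappa/4$, this forces $\kappa\tau>4.9r$, and one term of that bound has exponent at most $N(\kappa\tau-4.9r)^2/(8B^2)$. Lemma~\ref{lem:nn} below gives $\rho\leq0.8r$. Hence Theorem~\ref{th:main}, with $\theta=1$ and $\xi\downarrow0$, needs only $\kappa\tau>4.5r$ and has exponent at least $0.16\,N_{\rm e}(\kappa\tau-4.5r)^2$. It involves neither $B$ nor a union bound over the agents.

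\subsection{Breakdown Point}

We now show that the constants in~\eqref{eq:region} cannot be improved. By a \emph{model} we mean a pair of nominal distributions shared by all agents, together with a corruption and a shift obeying~\eqref{eq:budget}. In the converse statements each agent has $N$ training examples, and the agents' data are independent. A strategy may be randomized, may pool all training sets, and may know the list of possible models.

\begin{theorem}[\textbf{Limit of Frozen Classifiers}]\label{th:conv}
Let $\tau\in(0,1)$. In each case below, there are a finite feature space, a finite class of logits, and $2m$ models of advantage at least $\tau$, with the following property. For every $K$, every $\pi$ and every frozen strategy, the largest value $P_N$ of $\P(\bm\mu\leq0)$ over these models satisfies:

(a) if $4\varepsilon+2\zeta>\tau$, then $\liminf_{N\to\infty}P_N\geq1/(2m)$;

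(b) if $\zeta=0$, $4\varepsilon<\tau$, and $\eta>0$ is given, then for all large $N$,
\[
P_N\geq\exp\Big\{-KN\Big(\frac{(\tau-4\varepsilon)^2}{\tau(2-\tau)}+\eta\Big)\Big\}.
\]
The number $m$ does not depend on $N$, $K$ or $\pi$.
\end{theorem}

\begin{proof}
We hide an atom and average over its position, in the spirit of the lower bound for proper density estimation in~\cite{bkm}. Fix $w\geq0$ and $z\in[0,\zeta]$ with $\tau<2w+2z\leq1$, and put $p=w+2z$. The feature space is $\{a_1,\dots,a_m,b_1,\dots,b_m,o,e\}$. Let $Q_a$ and $Q_b$ be uniform on the $a_j$ and on the $b_j$. Every distribution displayed below has its remaining mass $1-2w-2z$ at $e$. For $j=1,\dots,m$, define
\begin{align*}
\text{model }(+,j):&\quad L(\cdot|+1)=pQ_a+w[b_j],& L(\cdot|-1)&=pQ_b+w[o],\\
\text{model }(-,j):&\quad L(\cdot|+1)=pQ_a+w[o],& L(\cdot|-1)&=pQ_b+w[a_j].
\end{align*}

\emph{Advantage.} For model $(+,j)$, let $f$ equal $B$ on $a_1,\dots,a_m,b_j$, zero at $e$, and $-B$ elsewhere. Its sign is wrong only on the pair $(b_j,-1)$, which has probability $p/(2m)$. Since $\Phi(-B)=\Phi(B)+B$,
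\begin{equation}\label{eq:adv}
\kappa-R_k(f)=(2w+2z)(\kappa-\Phi(B))-\frac{pB}{2m}.
\end{equation}
Model $(-,j)$ is symmetric. Let the class consist of these $2m$ logits. With $B=\log m$ and $m$ large, every model has advantage at least $\tau$.

\emph{Corruption.} In model $(+,j)$, the adversary turns every example $(b_j,+1)$ into $(o,+1)$. In model $(-,j)$, it turns every $(a_j,-1)$ into $(o,-1)$. It leaves an agent untouched if more than $\varepsilon N$ changes would be needed there.

If the changes were always made, the training sets would have the same law $\P^*$ in all models, namely that generated by $pQ_a+w[o]$ and $pQ_b+w[o]$. Let $\mathcal E$ be the event that no training set contains more than $\varepsilon N$ copies of $(o,+1)$ or more than $\varepsilon N$ copies of $(o,-1)$. Whenever the fully changed sets lie in $\mathcal E$, the adversary does make all the changes. So in every model, the law of the received sets dominates the measure $\P^*(\,\cdot\cap\mathcal E)$.

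\emph{Shift.} In model $(+,j)$, let $L'(\cdot|+1)=(p-z)Q_a+zQ_b+w[b_j]$. In model $(-,j)$, let $L'(\cdot|-1)=(p-z)Q_b+zQ_a+w[a_j]$. The other hypothesis is not shifted. The size of the shift is $z\leq\zeta$. Averaged over $j$, both shifted distributions equal $\bar L=(w+z)(Q_a+Q_b)$.

Take any classifiers $c_k$ and let $\bar c=\sum_k\pi_kc_k$. If $\E_{\bar L}\bar c\leq0$, the margin is nonpositive in some model $(+,j)$. Otherwise it is negative in some model $(-,j)$. Thus every possible output fails in at least one model. Integrating over $\mathcal E$ under $\P^*$, and over the randomness of the strategy, gives
\[
P_N\geq\P^*(\mathcal E)/(2m).
\]

Under $\P^*$, each count in the definition of $\mathcal E$ is binomial with parameters $N$ and $w/2$. For (a), choose $u\in(0,1)$ with $\tau<u(4\varepsilon+2\zeta)\leq1$, and set $w=2u\varepsilon$ and $z=u\zeta$. Then $w=0$ or $w/2<\varepsilon$, so $\P^*(\mathcal E)\to1$.

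For (b), set $z=0$ and take $w$ slightly above $\tau/2$. By Stirling's formula, the probability that all $2K$ counts equal $\lfloor\varepsilon N\rfloor$ is $\exp\{-KN(I+o(1))\}$, where
\[
I=2\varepsilon\log\frac{2\varepsilon}w+(1-2\varepsilon)\log\frac{1-2\varepsilon}{1-w}\leq\frac{(w-2\varepsilon)^2}{w(1-w)} .
\]
The right-hand side tends to $(\tau-4\varepsilon)^2/(\tau(2-\tau))$ as $w\downarrow\tau/2$.
\end{proof}

Without shift, the breakdown point of frozen classifiers is therefore exactly $(1-R^o/\log2)/4$, and local training attains it. For uniform $\pi$ and independent training sets, Theorem~\ref{th:main} gives the asymptotic exponent $KN(\tau-4\varepsilon)^2/8$. By part (b), this is optimal up to a factor that depends only on $\tau$.

The preceding construction uses large logits. If a bound on the logits is known, the threshold can again be found exactly, provided the bound is not too small.

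\begin{corollary}[\textbf{Bounded Logits}]
Consider only classes with $|f|\leq B$, where $B\geq2.5$, and let $\kappa_B=\kappa-\Phi(B)$. Redefine the advantage as $\tau=(\kappa-R^o)/\kappa_B$, and let $t(x)$ in~\eqref{eq:s} be $x/(4\kappa_B)$ clipped to $[-1,1]$. Then Theorems~\ref{th:main} and~\ref{th:conv} remain true.
\end{corollary}

\begin{proof}
The converse follows from~\eqref{eq:adv} with $B$ fixed and $m$ large. Lemmas~\ref{lem:s}(c) and~\ref{lem:feas} use only that $t$ is odd with values in $[-1,1]$. So we need only replace Lemma~\ref{lem:s}(b) in~\eqref{eq:drift} by the inequality $1-2s(x)\geq\varphi(x)/\kappa_B$ for $|x|\leq B$, where $\varphi(x)=\kappa-\Phi(x)=x/2-\log\cosh(x/2)$.

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $4\varphi(2.5)<2.5$. Hence $4\kappa_B\leq B$ and $\varphi(4\kappa_B)\leq\kappa_B$, that is, $\log\cosh(2\kappa_B)\geq\kappa_B$. Since $v^{-2}\log\cosh v$ decreases for $v>0$, we get $\log\cosh(x/2)\geq x^2/(16\kappa_B)$ for $|x|\leq4\kappa_B$. This is the required inequality on that interval. For $4\kappa_B\leq x\leq B$ we have $1-2s(x)=1\geq\varphi(x)/\kappa_B$. For $x\leq-4\kappa_B$ we have $1-2s(x)=-3$ and $\varphi(x)\leq\varphi(4\kappa_B)-4\kappa_B\leq-3\kappa_B$.
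\end{proof}

We return to unbounded logits and ask what is lost by freezing the classifiers. The positive part of the answer adapts the classical minimum-distance method~\cite{yatracos,dgl}.

\begin{theorem}[\textbf{Limit of Arbitrary Strategies}]\label{th:free}
(a) Suppose that $2\varepsilon+2\zeta<\tau$ and that $\rho_k\to0$ as $N_k\to\infty$ for every $k$. There are statistics $\bm c_{k,i}$, computed from the training set of agent $k$ and its own observations up to time $i$, with the following property. With probability tending to one over training, for all sufficiently small $\delta$, every agent running~\eqref{eq:diff} almost surely decides correctly for all large $i$.

(b) Let $\tau\in(0,1)$ and $2\varepsilon+2\zeta>\tau$. There are a class of two logits and two models of advantage at least $\tau$ on which every decision rule, at every time, has worst-case error probability at least $1/2-o(1)$ as $N\to\infty$.
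\end{theorem}

\begin{proof}
(a) Let $\chi(x)=\max\{1-2s(x),0\}-\max\{1-2s(-x),0\}$. This function is odd and bounded by $1$, and $\chi\geq1-2s$ because $s(x)+s(-x)\geq1$. For a signed measure $Q$ on $\mathcal H_k$, let $\|Q\|=\sup_{f\in\F_k}|\int\chi\circ f\,dQ|$. By Lemma~\ref{lem:s}(b),
\[
\|L_k(\cdot|+1)-L_k(\cdot|-1)\|\geq2(1-R_k^o/\kappa).
\]
Let $\widehat{\bm L}_{k,i}$ be the empirical distribution of $\bm h_{k,1},\dots,\bm h_{k,i}$, and define
\[
\bm M_{k,y}=\frac2{N_k}\sum_{n:\,\bm\gamma'_{k,n}=y}[\bm h'_{k,n}],\qquad
\bm c_{k,i}=\|\widehat{\bm L}_{k,i}-\bm M_{k,-1}\|-\|\widehat{\bm L}_{k,i}-\bm M_{k,+1}\|\in[-2,2].
\]
Contraction gives $\Rad_k(\chi\circ\F_k)\leq2\rho_k\to0$. Hence the bounded class $\chi\circ\F_k$ obeys the uniform strong law of large numbers on clean data, also after restriction to either label. Each replacement deletes one atom of mass $2/N_k$ and adds another. Therefore
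\[
\sum_{y\in\Gamma}\|\bm M_{k,y}-L_k(\cdot|y)\|\leq4\varepsilon_k+\bm e_k,
\]
where $\bm e_k$ depends only on the clean data and tends to zero in probability.

Under the state $\gamma$, couple the stream with an i.i.d.\ nominal stream so that each observation differs with probability at most $\zeta_k$. This shows that $\limsup_i\|\widehat{\bm L}_{k,i}-L_k(\cdot|\gamma)\|\leq2\zeta_k$ almost surely. The triangle inequality now gives
\[
\liminf_i\gamma\,\bm c_{k,i}\geq\bm b_k\triangleq2(1-R_k^o/\kappa-2\varepsilon_k-2\zeta_k)-\bm e_k .
\]
Unrolling~\eqref{eq:diff} yields $\liminf_i\gamma\bm\lambda_{k,i}\geq\sum_j\bm b_j\sum_{n\geq0}\delta(1-\delta)^n[A^{n+1}]_{jk}$. As $\delta\to0$, this tends to $\sum_j\pi_j\bm b_j$, which is positive with probability tending to one.

(b) Choose $u\in(0,1)$ with $\tau<2u(\varepsilon+\zeta)\leq1$, and set $w=u\varepsilon$ and $z=u\zeta$. Use the feature space $\{a,b,o,o',e\}$, again placing the remaining mass at $e$. The first model has $L(\cdot|+1)=2z[a]+2w[o]$ and $L(\cdot|-1)=2z[b]+2w[o']$. The second has $o$ and $o'$ interchanged. In each, a logit with values in $\{0,\pm B\}$ gives advantage $(2w+2z)(1-\Phi(B)/\kappa)$, which is at least $\tau$ for large $B$.

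The adversary swaps $o$ and $o'$ in each training example with probability $1/2$, unless this would exceed $\varepsilon N$ changes at that agent. Since $w=0$ or $w<\varepsilon$, the received sets have the same law in both models up to $o(1)$ in total variation. The stream is shifted to $z[a]+z[b]+2w[o]$, both under $+1$ in the first model and under $-1$ in the second. The error probabilities in these two situations therefore sum to at least $1-o(1)$.
\end{proof}

\subsection{Neural Network Complexity}

It remains to check that $\rho$ vanishes for the usual classifiers. Because the logits enter~\eqref{eq:rho} only through the bounded function $s$, norm constraints are optional.

\begin{lemma}[\textbf{Complexity of the Classifiers}]\label{lem:nn}
We have $\rho_k\leq\frac45\Rad_k(\F_k)$. If $\F_k$ has pseudo-dimension at most $V\geq1$, then also $\rho_k\leq C_0\sqrt{V/N_k}$, where $C_0$ is a universal constant.
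\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:s}(a), scalar contraction, and $\Rad_k(-\F_k)=\Rad_k(\F_k)$. For the second, composition with a monotone function does not increase the pseudo-dimension. A $[0,2]$-valued class of pseudo-dimension at most $V$ has Rademacher average $O(\sqrt{V/N_k})$ under every distribution, by the uniform entropy bound and chaining~\cite[Secs.~2.6 and 2.14]{vdv}.
\end{proof}

The first bound covers the norm-constrained networks of~\cite[Lemma~1]{source}. The second covers classes to which the earlier consistency theorems do not apply. All affine logits on $\mathbb R^M$ have $V=M+1$. ReLU networks with $W$ parameters and depth $L$ have $V=O(WL\log W)$~\cite{bhlm}, with no restriction on the weights or the inputs.

In all these cases $\rho\leq C/\sqrt N$ for some $C$ when $N_k=N$. The choice $\theta=\xi=N^{-1/4}$ then covers the whole region~\eqref{eq:region} without knowledge of $\tau$, $\varepsilon$ or $\zeta$. If the slack $D_0=\tau-4\varepsilon-2\zeta>0$ and $\varepsilon$ are known, we may take $\theta=\min\{1,D_0/(4\varepsilon)\}$ and $\xi=D_0/4$, which gives
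\begin{equation}
N\geq\Big(\frac{32C}{\theta D_0}\Big)^2\quad\Longrightarrow\quad\P(\bm\mu\leq0)\leq2e^{-N_{\rm e}D_0^2/200}.
\end{equation}
This sample size is of order $C^2/D_0^2$ when $\varepsilon=O(D_0)$, and of order $C^2\varepsilon^2/D_0^4$ close to the breakdown point. We do not know whether the latter order is necessary.

\section{Illustrative Example}

The following exact calculation shows why the training rule had to change. Let every agent have features in $[-B,B]$ with $B\geq1$, clean data $\bm h=\bm\gamma$, and logits $h\mapsto wh$ with $|w|\leq1$. There is no shift. Then $R^o=\Phi(1)$, $\tau>0.548$, and $\rho\leq0.8/\sqrt N$.

The rule of~\cite{source} minimizes the empirical logistic risk and subtracts the training mean of the resulting logit. Let the adversary insert copies of the correctly labeled example $(B,+1)$. All examples still satisfy $\gamma h>0$, so the minimizer is $w=1$, whose mean under the state $+1$ equals $1$. The training mean of agent $k$, however, is at least $\varepsilon_k(B+1)-1$. Consistent learning thus fails with probability one as soon as
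\begin{equation}
\sum_{k=1}^K\pi_k\varepsilon_k\geq\frac2{B+1}.
\end{equation}
If $B\geq2N/\pi_k$, one corrupted example at agent $k$ is enough. By contrast, the rule~\eqref{eq:train}--\eqref{eq:debias} asymptotically tolerates every $\varepsilon\leq0.137$, whatever the value of $B$.

Finally, as in the experiment of~\cite{source}, take ten agents and let one training set be forged entirely. With uniform $\pi$ this means $\varepsilon=0.1$, and the original rule is defeated for every $N$ once $B\geq19$. For independent training sets with $N=40{,}000$, $\theta=1/2$ and $\xi=0.004$, we have $D>0.03$. Theorem~\ref{th:main} then bounds the failure probability of the new rule by $2e^{-35}$, for every forgery and every $B$.

\begin{thebibliography}{99}\small

\bibitem{jadbabaie} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games and Economic Behavior}, vol.~76, 2012.

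\bibitem{lalitha} A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{asl} V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptive social learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{book} V.~Matta, V.~Bordignon, and A.~H. Sayed, \emph{Social Learning: Opinion Formation and Decision-Making over Graphs}, Now Publishers, 2025.

\bibitem{source} V.~Bordignon, S.~Vlaski, V.~Matta, and A.~H. Sayed, ``Network classifiers based on social learning,'' in \emph{Proc. IEEE ICASSP}, 2021; arXiv:2010.12306.

\bibitem{journal} V.~Bordignon, S.~Vlaski, V.~Matta, and A.~H. Sayed, ``Learning from heterogeneous data based on social interactions over graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023; arXiv:2112.09483.

\bibitem{hu} P.~Hu, V.~Bordignon, M.~Kayaalp, and A.~H. Sayed, ``Non-asymptotic performance of social machine learning under limited data,'' \emph{Signal Processing}, 2025; arXiv:2306.09397.

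\bibitem{hu26} P.~Hu, M.~Kayaalp, and A.~H. Sayed, ``Test-time collaborative classification over multi-agent networks,'' arXiv:2608.24787, 2026.

\bibitem{huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{barni} M.~Barni and B.~Tondi, ``Adversarial source identification game with corrupted training,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1703.09244.

\bibitem{bek} N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz, ``PAC learning with nasty noise,'' \emph{Theoretical Computer Science}, vol.~288, 2002.

\bibitem{blanc} G.~Blanc, ``Robust learning with optimal error,'' arXiv:2604.02555, 2026.

\bibitem{topsoe} F.~Tops\o e, ``Some inequalities for information divergence and related measures of discrimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{maurer} A.~Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. Algorithmic Learning Theory}, 2016.

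\bibitem{mcd} C.~McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, 1998.

\bibitem{bkm} O.~Bousquet, D.~Kane, and S.~Moran, ``The optimal approximation factor in density estimation,'' in \emph{Proc. Conference on Learning Theory}, 2019.

\bibitem{yatracos} Y.~G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol.~13, 1985.

\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, ``A note on robust hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{vdv} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.

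\end{thebibliography}
\end{document}
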